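\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\def\eps{\epsilon}
\def\bbR{\mathbb{R}}
\def\cU{\mathcal{U}}
\def\cH{\mathcal{H}}
\def\bB{\mathbf{B}}
\def\bI{\mathbf{I}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\title{Graph Max Shift on Sparse Graphs: Sharp Conditions for Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph Max Shift clusters a graph by repeatedly moving each node to the node of highest degree within $m$ hops. Consider a random geometric graph with radius $\eps\to0$ on $n$ points drawn from a Morse density on $\bbR^d$. For $m=1$, Arias-Castro, Coda and Qiao proved weak consistency when $n\eps^{d+2}\gg\log n$, and consistency after a merging step when $n\eps^{\max\{d+4,2d\}}\gg\log n$. We show that weak consistency requires no lower bound on $\eps$ at all. For any $m$ with $m\eps\to0$, we give a condition that is sufficient for consistency without merging, and is also necessary under a generic assumption on the density. With $m$ chosen from the graph, the method is consistent as soon as $n\eps^d\to\infty$ for $d\ge2$, and $n\eps\gg\log n$ for $d=1$. No method can do with less.
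\end{abstract}

\section{Introduction}

To climb a hill on a graph is to move from node to nearby node so as to increase some function of the nodes. Grouping the nodes that reach the same summit is an old approach to clustering \cite{koontz}, with several later versions \cite{chazal,strazzeri}. Its counterpart in the continuum is due to Fukunaga and Hostetler \cite{fukunaga}, for whom the clusters of a density are the basins of attraction of its gradient flow. When the sample points are observed, many hill-climbing methods are known to recover these basins \cite{AQ,zhang}.

Arias-Castro, Coda and Qiao \cite{ACQ} study the case where the points are hidden, and one only learns which pairs are within distance $\eps$. Their method, Graph Max Shift, climbs the degree function. Their main theorem says that it is weakly consistent (it does not mix different basins) if $n\eps^{d+2}\gg\log n$, and that, followed by a merging step, it is consistent if $n\eps^{\max\{d+4,2d\}}\gg\log n$. Either condition forces the average degree, which is of order $n\eps^d$, to grow like a power of $n$. They leave the optimality of the exponents open. They also propose a variant that searches within $m$ hops, and expect it to be consistent under conditions that they do not specify. This raises the following question.
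\begin{quote}
\textit{How sparse can the graph be for hill-climbing on its degrees to recover the basins of attraction, and could another method handle a sparser graph?}
\end{quote}

We strengthen both parts of the theorem in \cite{ACQ}. First, the original algorithm is weakly consistent for \emph{every} sequence $\eps\to0$. Second, we find the condition on $(n,\eps,m)$ under which the $m$-hop algorithm is consistent with no merging. For $d\ge2$, this condition can be met whenever the average degree diverges, however slowly, and a suitable $m$ can be read off the graph. If the average degree stays bounded and the density has several modes, no method is consistent. We also remove the assumption of compact support, as anticipated in \cite{ACQ}, so that Gaussian mixtures of Morse regularity are covered.

The degrees are never averaged or smoothed. In the sparsest graphs that we allow, they do not estimate the density uniformly, whereas the proof in \cite{ACQ} rests on such an estimate. We instead compare the largest degrees found in two nearby regions. Where this comparison is too noisy to guide the climb, we show that the climb soon stops.

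Section~\ref{sec:prelim} recalls the facts we need about gradient flows. Section~\ref{sec:gms} describes the algorithm, relates our work to the literature, and states the results. Section~\ref{sec:discussion} discusses their limits, and Section~\ref{sec:proofs} contains the proofs.

\section{Preliminaries}\label{sec:prelim}

We call a density $f$ on $\bbR^d$ \emph{admissible} if it is twice continuously differentiable, tends to zero at infinity, and has a non-singular Hessian at each critical point where $f>0$. Its upper level sets $\cU_s=\{f\ge s\}$, $s>0$, are compact. We write $N(x)=\nabla f(x)/\|\nabla f(x)\|$, $B(x,u)$ for the closed ball, and $v_d$ for the volume of the unit ball.

The \emph{basin} of a mode $x^*$ is the set of points from which the flow $\dot\gamma=\nabla f(\gamma)$ converges to $x^*$. The basins are disjoint open subsets of $\{f>0\}$. By the stable manifold theorem, they cover that set up to a null set; see \cite[Lem 2.2]{AQ}. We will use Kurzweil's converse Lyapunov theorem \cite{kurzweil}, \cite[Th 4.17]{khalil}, which applies to any asymptotically stable equilibrium of a locally Lipschitz vector field. For $\nabla f$ it reads as follows.

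\begin{lemma}\label{lem:V}
On the basin $\bB$ of a mode $x^*$ there is a smooth function $V\ge0$, vanishing only at $x^*$, such that each $\{V\le a\}$ is a compact subset of $\bB$, and $\nabla V^\top\nabla f<0$ on $\bB\setminus\{x^*\}$.
\end{lemma}

\section{Graph Max Shift}\label{sec:gms}

\subsection{Description}

Consider a graph on $\{1,\dots,n\}$, and let $q_i$ be the degree of node $i$, counting $i$ itself. Given $m\ge1$, the \emph{successor} of a node is the node of highest degree within $m$ hops of it, the node itself included. Ties go to the highest index, as suggested in \cite{ACQ}. A node is \emph{terminal} if it is its own successor. The \emph{path} of a node is the sequence of distinct nodes obtained by taking successors until a terminal node is reached. Nodes whose paths have the same end form a cluster. The optional \emph{merging} step joins clusters whose terminal nodes are within $\tau$ hops. The algorithm analyzed in \cite{ACQ} is the case $m=1$, and general $m$ is the multi-hop variant proposed there.

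For a version without tuning parameters, let $\hat m$ be the smallest $m\in\{1,2,4,\dots\}$ such that at least $n^2/\log\log n$ ordered pairs of nodes are within $m$ hops. Set $\hat m=1$ if there is no such $m$. This rule does not use $d$, $\eps$ or $f$.

\subsection{Connections to other work}

Apart from \cite{ACQ}, the closest work concerns the maximum degree of a random geometric graph \cite{penrose,muller,otsuka,otsuka2}. In particular, Otsuka \cite[Th 2.7]{otsuka} shows, in a regime where the top degree $k$ diverges and is $o(\log n)$, that the nodes of degree $k$ gather at scale $k^{-1/2}$ around a nondegenerate global mode. We exploit the same effect, but we need it around every point, in every regime, and with an exponential error bound (Lemma~\ref{lem:good}).

Graph distance is known to approximate a multiple of the underlying distance in homogeneous models \cite{diaz,dubin}. We prove the version we need by the rerouting argument of Antal and Pisztora \cite{antal}. Two other devices come from percolation theory: the counting of lattice animals, and local modification at bounded cost, as in \cite{burton}. The computation that turns a gain in density into a direction of motion (Lemma~\ref{lem:step}) is taken from \cite{AQ,ACQ}.

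\subsection{Consistency}

Let $y_1,\dots,y_n$ be iid from $f$, and join $i$ and $j$ when $\|y_i-y_j\|\le\eps$. A method sees only this graph. Set $\bI(i,j)=1$ if $y_i$ and $y_j$ lie in the same basin, and $\widehat\bI(i,j)=1$ if the method groups $i$ with $j$; otherwise these quantities are $0$. Following \cite{ACQ}, the method is \emph{consistent} if the fraction of pairs with $\widehat\bI\ne\bI$ tends to zero in probability. It is \emph{weakly consistent} if the fraction with $\widehat\bI>\bI$ does.\footnote{This is the definition given in words in \cite{ACQ}. The inequality is reversed in the corresponding display there.}

The parameters $\eps,m,\tau$ may depend on $n$. Define
\[
\lambda=n\eps^d,\qquad r=m\eps,\qquad L=\log(1+m),\qquad \beta=\frac{L}{\log\big(1+\sqrt{L/\lambda}\big)},
\]
and consider the conditions
\begin{gather}
\lambda\to\infty\ \text{ if } d\ge2,\qquad \lambda/\log n\to\infty\ \text{ if } d=1;\tag{C1}\label{C1}\\
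\beta r^2\to\infty.\tag{C2}\label{C2}
\end{gather}

\begin{theorem}\label{thm:main}
Let $f$ be admissible, and consider Graph Max Shift with $m$ hops, where $m\eps\to0$.
\begin{enumerate}
\item[(i)] \emph{Weak consistency.} Without merging, the method is weakly consistent if $m$ is bounded, with no further condition on $\eps$. The same holds for any $m$ under \eqref{C1}.
\item[(ii)] \emph{Consistency.} Under \eqref{C1} and \eqref{C2}, the method is consistent without merging. It remains so with merging if $\tau\eps\to0$.
\item[(iii)] \emph{Necessity.} Suppose that, at some mode, the largest eigenvalue of $\nabla^2f$ is simple. If the method is consistent without merging, then \eqref{C1} and \eqref{C2} hold.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:optimal}
Suppose that $\eps\to0$.
\begin{enumerate}
\item[(i)] Under \eqref{C1}, Graph Max Shift with $\hat m$ hops and no merging is consistent for every admissible $f$.
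\item[(ii)] If \eqref{C1} fails, there is an admissible $f$ for which no method is consistent, even one that knows $f$ and $\eps$. When $d\ge2$, this is so for every admissible $f$ with at least two modes.
\end{enumerate}
\end{theorem}

When $\lambda\ge\log n$, condition \eqref{C2} is equivalent to
\[
n\eps^{d+4}\,m^4\log(1+m)\to\infty.
\]
The case $m=1$ of Theorem~\ref{thm:main} therefore contains both parts of the theorem in \cite{ACQ}. At the other extreme, when $1\ll\lambda\le\sqrt{\log n}$, condition \eqref{C2} is equivalent to $m\eps\gg\sqrt{\log\log n/\log n}$.

Here is the intuition for \eqref{C2}. The largest degree in a ball of radius $r$ exceeds the typical degree by an amount of order $\beta$. Multiplying the density by $1+\Delta$ makes such a degree more frequent by a factor exponential in $\beta\Delta$. The largest degree can thus detect a change of order $1/\beta$ in the density, and within distance $r$ of a mode the density changes by an amount of order $r^2$.

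\section{Discussion}\label{sec:discussion}

\subsection{What remains open}

The eigenvalue assumption in Theorem~\ref{thm:main}(iii) ensures that paths approach the mode from two opposite sides. It always holds when $d=1$, and we do not know whether it can be dropped when $d\ge2$. We also do not settle weak consistency for all unbounded $m$ when \eqref{C1} fails.

\subsection{Choice of the number of hops}

The rule $\hat m$ is designed to cover the whole range \eqref{C1} at once, and its search radius shrinks very slowly. We make no claim about its rate of convergence or its performance at practical sample sizes. For denser graphs, \eqref{C2} allows far fewer hops.

\section{Proofs}\label{sec:proofs}

\subsection{Preliminaries}\label{sec:tools}

\subsubsection{Regimes}

To prove a limit in probability, it suffices to establish it along some subsequence of any given subsequence. To disprove it, one subsequence suffices. When $m$ is bounded or \eqref{C1} holds, we may thus assume that $m$ is constant or tends to infinity, that $\beta r$ is bounded or tends to infinity, and that we are in one of the following regimes, where $\alpha=1/(2d(d+1))$.
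\begin{itemize}
\item \emph{Dense:} $\lambda/\log n\to\infty$.
\item \emph{Sparse:} $d\ge2$, $\lambda\to\infty$, $\lambda=O(\log n)$ and $m>n^\alpha$.
\item \emph{Short-range:} $\lambda=O(\log n)$ and $m\le n^\alpha$.
\end{itemize}
From $u/(1+u)\le\log(1+u)\le u$ with $u=\sqrt{L/\lambda}$, we get $u\le\beta/\lambda\le u+u^2$. Hence
\begin{equation}\label{beta}
\sqrt{\lambda L}\le\beta\le\sqrt{\lambda L}+L,\qquad L\le\beta\log(1+\beta/\lambda)\le2L.
\end{equation}

The rest of Section~\ref{sec:tools} and all of Section~\ref{sec:local} concern the dense and sparse regimes, in which $m\le\eps^{-d}\le n$ eventually. We fix a level $s\in(0,\max f)$ and positive numbers $\theta\le1/4$ and $\delta\le\theta/4$. We also take $\delta$ below a threshold that depends only on $f$ and $s$, as required in Lemmas~\ref{lem:tilt} and~\ref{lem:trap}. The positive constants $c,C$ may depend on these fixed quantities, and on $m$ when it is constant, but not on $n$ or on the location in space. All statements are for $n$ large enough.

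\subsubsection{Poisson sampling}

We identify nodes with their positions. Give each node an independent mark, uniform on $(0,1)$, and call its degree plus its mark its \emph{score}. By exchangeability, we may take the successor to be the node of highest score within $m$ hops. The successor of $y$ is determined by the marked points in $B(y,r+\eps)$.

Unless stated otherwise, the sample is replaced by a marked Poisson process $\omega$ of intensity $nf$, and $\omega(S)$ is the number of nodes in $S$. The next lemma carries our conclusions back to the iid sample.

\begin{lemma}\label{lem:poisson}
Let $E_n$ be events determined by the marked points in $\cU_{s/4}$. Then $\P(E_n)\to0$ for the iid sample if and only if $\P(E_n)\to0$ for the Poisson process.
\end{lemma}

\begin{proof}
Let $p=\int_{\cU_{s/4}}f$. We have $0<p<1$, since the open set $\{0<f<s/4\}$ is nonempty. At a configuration with $k$ points in $\cU_{s/4}$, the likelihood ratio of the two models is
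\[
\P\big({\rm Poi}(n(1-p))=n-k\big)\big/\,\P\big({\rm Poi}(n)=n\big).
\]
For fixed $A$, Stirling's formula bounds this ratio away from $0$ and $\infty$ when $|k-np|\le A\sqrt n$. That event has probability at least $1-A^{-2}$ in both models.
\end{proof}

We also use the Mecke equation, and Harris's inequality, by which increasing events of a Poisson process are positively correlated \cite[Th 4.1, Th 20.4]{last}.

\subsubsection{Deviation bounds}

If $X\sim{\rm Poi}(\nu)$, then
\begin{equation}\label{tails}
\tfrac1{2e}\exp\big(-3t\log(1+3t/\nu)\big)\le\P(X\ge\nu+t)\le\exp\big(-\tfrac t2\log(1+t/\nu)\big).
\end{equation}
The upper bound holds for $t\ge0$ by Bennett's inequality. The lower bound holds for $t\ge\sqrt\nu\ge1$. To see it, sum the bound $\P(X=k)\ge(e\sqrt k)^{-1}e^{-(k-\nu)\log(k/\nu)}$ over the integers $k\in[\nu+t,\nu+3t]$. There are at least $t$ of them, and each is at most $4t^2$.

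Next, let $W$ be a set with $\E\omega(W)\le\nu$, and let $S$ range over the intersections of $W$ with balls and with complements of balls. For a Poisson process of any intensity,
\begin{equation}\label{vc}
\P\Big(\sup_S|\omega(S)-\E\omega(S)|\ge t\Big)\le C_d\exp\Big(-\frac{t^2}{8(\nu+t)}\Big),
\end{equation}
where $C_d$ depends only on $d$. Indeed, for $k$ iid points from any law $P$, the counts of these sets differ from $kP(S)$ by less than $u\sqrt k$, uniformly, except with probability at most $C_de^{-u^2}$. This is the standard bound for a Vapnik--Chervonenkis class \cite[Th 2.14.9]{vdv}. Apply it conditionally on $\omega(W)=k$, with $u\sqrt k=t/2$, and use Bernstein's inequality for the event $|\omega(W)-\E\omega(W)|\ge t/2$.

\subsubsection{Graph distance}

Tile $\bbR^d$ by closed cubes of diameter $\delta\eps$, called \emph{boxes}. A box is \emph{occupied} if it contains a node. It is \emph{vacant} if it lies in $\cU_{s/4}$ and is not occupied. Boxes are vacant independently, each with probability at most $e^{-c\lambda}$. A \emph{lattice path} is a sequence of boxes in which consecutive boxes share a face.

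The \emph{window} of a box $Q$ with center $z_Q$ is the union of the boxes that meet $B(z_Q,2\eps)$. It lies in $B(z_Q,3\eps)$, and the points in it determine the scores in $Q$. We fix a cubic sublattice of \emph{test boxes} with spacing between $7\eps$ and $8\eps$, so that their windows are disjoint.

Let $R=0$ in the dense regime, and $R=\eps\log^2n=o(r)$ in the sparse regime. A node is \emph{anchored} if its connected component has Euclidean diameter at least $R$. This property is determined by the points within distance $R+\eps$ of the node, and it is shared by all the nodes of a path. A box is \emph{sound} if every box in its window is occupied, and a lattice path of occupied boxes links it to a box at distance at least $R$. A node in a sound box is also called sound. Sound nodes are anchored.

\begin{lemma}\label{lem:sound}
Only $o_P(n)$ nodes in $\cU_s$ are not sound. If $m\to\infty$, then in any given family of at least $cm^d$ test boxes in $\cU_{s/2}$, at least half are sound with probability at least $1-1/m$.
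\end{lemma}

\begin{proof}
In the dense regime, a vacant box exists with probability at most $Cne^{-c\lambda}\le1/n$, which gives both claims.

In the sparse regime, a box in $\cU_{s/2}$ is sound with probability tending to one, uniformly. This is because, for $d\ge2$, the percolation probability of site percolation tends to one with the site density (Peierls's argument \cite{grimmett}). Soundness is increasing, so the first claim follows from the Mecke equation. The soundness of a box is independent of that of all but $C\log^{2d}n$ other boxes. By Chebyshev's inequality, the second claim fails with probability at most $Cm^{-d}\log^{2d}n\le1/m$.
\end{proof}

\begin{lemma}\label{lem:hops}
There is an event $\cH$, determined by which boxes are vacant, with $\P(\cH)\to1$, on which any two anchored nodes in $\cU_{s/2}$ within distance $(1-4\delta)r$ are within $m$ hops. In the dense regime, $\cH$ is the event that no box is vacant.
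\end{lemma}

\begin{proof}
Suppose that a segment of length $u$ is covered by occupied boxes. Cut it into pieces of length at most $(1-2\delta)\eps$, and replace each cut point by a node in its box. This joins any two nodes in the end boxes in at most $\max\{1,\lceil u/((1-2\delta)\eps)\rceil\}$ hops, and settles the dense regime. We turn to the sparse regime.

\emph{The event.} Two boxes \emph{touch} if they intersect. A \emph{hole} is a connected component of vacant boxes for this relation. For a set $\Pi$ of $\ell$ boxes, let $S(\Pi)$ be the total number of boxes in the holes that share a box with $\Pi$. We can find these holes by examining $\Pi$, and then the neighbors of each vacant box found, in a fixed order. If $S(\Pi)=j$, this takes at most $\ell+3^dj$ examinations, of which $j$ find a vacant box. Hence
\[
\P(S(\Pi)=j)\le2^{\ell+3^dj}e^{-c\lambda j}.
\]
For each pair of boxes in $\cU_{s/4}$ with centers within distance $r$, fix a lattice path of at most $Cm$ boxes that follows the segment between the centers. Let $\cH$ be the event that every hole has at most $\log n$ boxes, and that $S(\Pi)\le\delta m/4^d$ for each of these $O(n^2)$ paths. Since $\lambda\to\infty$ and $m>n^\alpha$, the union bound gives $\P(\cH)\to1$. Assume that $\cH$ holds.

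The \emph{hull} of a hole $H$ consists of the boxes from which every lattice path to infinity uses a box of $H$. It has diameter $O(\eps\log n)$. Let $\partial H$ be the set of boxes outside the hull that touch $H$. These boxes are not vacant, and there are at most $3^d|H|$ of them. By a theorem of Kesten \cite{kesten}, \cite[Th 4]{timar}, any two of them are linked by a lattice path within $\partial H$. Call a box \emph{exposed} if it is in no hull. All the boxes used below for routing lie in $\cU_{s/4}$, so they are occupied when not vacant.

\emph{Reaching an exposed box.} Let $y\in\cU_{s/2}$ be an anchored node whose box is not exposed. Among the hulls containing that box, take one that is maximal for inclusion, and let $H$ be its hole. Every box of $\partial H$ is exposed. Indeed, suppose that one of them is in the hull of another hole $H'$. The boxes in or touching $H$ form a lattice-connected set disjoint from $H'$, so all of them are in the hull of $H'$. That hull then strictly contains the hull of $H$, a contradiction.

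Since $y$ is anchored, some route in the graph leads from $y$ out of the hull. The first of its edges to reach the boundary of the hull meets a box of $\partial H$. One endpoint of that edge is within $\eps/2+\delta\eps$ of a node in that box. So $y$ is connected to a node of an exposed box within $B(y,C\eps\log n)$. A shortest connection within this ball has at most two nodes per box, and hence at most $C\log^dn$ hops.

\emph{Joining exposed boxes.} Given two nodes as in the statement, we now have exposed boxes $Q,Q'$ near them, whose centers are within distance $(1-4\delta)r+C\eps\log n\le r$. Follow the chosen lattice path $\Pi$ from $Q$ to $Q'$. When about to enter a hole $H$, travel within $\partial H$ to the box that follows the last visit of $\Pi$ to $H$. Both ends of this detour are in $\partial H$, because they are linked to $Q$ and $Q'$, respectively, by lattice paths that avoid $H$. Each hole causes at most one detour, costing at most $3^d|H|$ hops. The first paragraph applies to the stretches between detours. The total number of hops is at most
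\[
\frac{1-4\delta}{1-2\delta}\,m+(3^d+1)S(\Pi)+C\log^dn\le(1-\delta)m+C\log^dn\le m.\qedhere
\]
\end{proof}

\subsection{Results about degrees and paths}\label{sec:local}

\subsubsection{Extreme degrees}

Let $p_h(t)$ be the probability that a given box contains a node of score above $t$, when the Poisson process has constant intensity $nh$. Because of the marks, $p_h$ is continuous. It decreases from $p_h(0)=1-o(1)$ to $0$. The event is increasing, so $p_h(t)$ bounds its probability under intensity $nf$ from above if $f\le h$ on the window, and from below if $f\ge h$ there.

\begin{lemma}\label{lem:tilt}
Suppose that $m\to\infty$. There are $c_0\in(0,1)$ and $C_0$ such that, for all $h\in[s/2,\max f]$, $0\le\Delta\le\min\{1,c_0L/\beta\}$ and $t\ge0$,
\begin{align}
p_{(1+\Delta)h}(t)&\le e^{C_0\beta\Delta}p_h(t)+m^{-2d},\label{up}\\
p_{(1+\Delta)h}(t)&\ge\tfrac12e^{c_0\beta\Delta}p_h(t)\qquad\text{if } m^{-2d}\le p_h(t)\le1/m.\label{low}
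\end{align}
\end{lemma}

\begin{proof}
Let $Q$ be the box, and $E$ the event in question. It is determined by the points in $B^+=B(z_Q,(1+\delta)\eps)$. Let $X=\omega(B^+)$, which has mean $\nu=v_d(1+\delta)^d\lambda h$ under intensity $nh$. The likelihood ratio of the two processes on $B^+$ gives
\begin{equation}\label{LR}
p_{(1+\Delta)h}(t)=\E_h\big[(1+\Delta)^Xe^{-\nu\Delta}\,\mathbf 1_E\big].
\end{equation}
Since $\lambda L\le\beta^2$, we have $\nu\Delta\le Cc_0\beta$.

On $\{X\le\nu+C_0\beta\}$, the ratio is at most $e^{C_0\beta\Delta}$. Under the larger intensity, $X$ has mean at most $\min\{\nu+C\beta,C\lambda\}$. For $C_0$ large, \eqref{tails} and \eqref{beta} then bound the probability that $X>\nu+C_0\beta$ by $e^{-C_0L/4}\le m^{-2d}$. This proves \eqref{up}.

For \eqref{low}, we work under intensity $nh$. Let $\mu=v_d\lambda h$ and $a=\min\{1/12,v_ds/6\}$, and note that $a$ does not depend on $\delta$. We first show that $t>\mu+a\beta$. The degree of a uniformly chosen node of $Q$ is distributed as $X_1+X_2$ given $X_1\ge1$, where $X_1=\omega(Q)$ and $X_2$ are independent Poisson variables with total mean $\mu$. By positive correlation, \eqref{tails} and \eqref{beta},
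\[
p_h(\mu+a\beta)\ge\P(X_1\ge1)\,\P(X_1+X_2\ge\mu+a\beta)\ge\tfrac1{4e}e^{-6aL}>1/m.
\]
The lower bound in \eqref{tails} applies because $\beta/\sqrt\lambda\ge\sqrt L\to\infty$. So indeed $t>\mu+a\beta$.

Suppose that $E$ occurs and $X<\nu+a\beta/3$. Then, for some $x\in Q$, the count of $B^+\setminus B(x,\eps)$ falls short of its mean by at least $a\beta/2$. All these sets lie in the shell $B^+\setminus B(z_Q,(1-\delta)\eps)$, whose mean count is $\nu_1\le C'\delta\lambda$, with $C'$ independent of $\delta$. The shortfall is impossible if $a\beta/2>\nu_1$. Otherwise, by \eqref{vc}, it has probability at most
\[
C_d\exp\Big(-\frac{a^2\beta^2}{64\nu_1}\Big)\le C_d\exp\Big(-\frac{a^2L}{64C'\delta}\Big)\le\tfrac12m^{-2d},
\]
once $\delta$ is small enough. Hence $E\cap\{X\ge\nu+a\beta/3\}$ has probability at least $p_h(t)/2$. On this event, the logarithm of the ratio in \eqref{LR} is at least $a\beta\Delta/6-\nu\Delta^2/2$, which is at least $c_0\beta\Delta$ for $c_0$ small.
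\end{proof}

\subsubsection{Single steps}

Tile $\bbR^d$ a second time, by cubes of diameter $r/2$, and call those that meet $\cU_s$ \emph{cells}. For a cell with center $z$, set
\[
w=r\,\big(\|\nabla f(z)\|+r\big).
\]
Then $\eps^2\le w\le Cr$, and $\|\nabla f\|\le Cw/r$ on $B(z,6r)$.

The cell is \emph{good} if the following holds: for every node $y\in B(z,3r)$ and every point $x\in B(z,3r)$ with $f(x)\ge f(y)+\theta w$, some anchored node in $B(x,\theta r)$ has a higher score than $y$. This event is determined by the points in $B(z,6r)$.

\begin{lemma}\label{lem:good}
A cell fails to be good with probability at most $Ce^{-c\beta w}$.
\end{lemma}

\begin{proof}
Cover $B(z,3r)$ by a bounded number of balls of radius $\theta'r$. Take $\theta'\le\theta/2$ small enough that $f$ oscillates by at most $\theta w/4$ on each concentric ball of twice that radius. It suffices to consider two of these balls, $B$ and $B'$, whose doubles satisfy
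\[
\inf_{2B'}f\ge\sup_{2B}f+\theta w/2,
\]
and to bound the probability that no anchored node in $B'$ outscores all the nodes in $B$. Let $A\ge1$ be a large constant.

\emph{Case $\beta w\ge AL$.} This does not occur in the sparse regime, where $\beta=O(L)$, so all nodes are anchored. Since $w\to0$, we have $\beta\ge2L$. Then \eqref{beta} gives $\beta\le2\sqrt{\lambda L}$, and so $\lambda w^2\ge A\beta w/4$. By uniform continuity of the Hessian on compact sets,
\[
\E\omega(B(x,\eps))=v_d\lambda\Big(f(x)+\frac{\eps^2}{2(d+2)}\operatorname{tr}\nabla^2f(z)+o(\eps^2)\Big),
\]
uniformly over cells and over $x\in B(z,4r)$. The means for $x\in B'$ therefore exceed those for $x\in B$ by at least $v_d\lambda\theta w/3$. It is enough that $B'$ contain a node and that all these counts be within $v_d\lambda\theta w/8$ of their means. Cover $B\cup B'$ by $Cm^d$ balls of radius $\eps$, and apply \eqref{vc} in their doubles. The probability of failure is at most
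\[
Cm^de^{-c\lambda w^2}\le Ce^{dL-cA\beta w/4}\le Ce^{-\beta w}
\]
for $A$ large.

\emph{Case $\beta w<AL$.} If $m$ is constant, then $\beta w$ is bounded and there is nothing to prove. Suppose that $m\to\infty$. Let $h=\sup_{2B}f$ and $\Delta=c'w$, with $c'$ small enough that $(1+\Delta)h\le\inf_{2B'}f$ and that Lemma~\ref{lem:tilt} applies. Let $u=e^{c_0\beta\Delta/2}\in[1,m]$, and choose $t$ such that $p_h(t)=m^{-d}/u$.

At most $Cm^d$ boxes meet $B$, and their windows lie in $2B$. So $B$ contains a score above $t$ with probability at most $C/u$. By \eqref{low}, each test box in $B'$ contains a score above $t$ with probability at least $um^{-d}/2$. By Harris's inequality, this remains true given that all the boxes of its window are occupied. Now condition on which boxes are occupied. Distinct windows remain independent, and by Lemma~\ref{lem:sound} at least $cm^d$ test boxes in $B'$ are sound, except with probability $1/m$. The total probability of failure is at most $C/u+1/m+e^{-cu}\le C/u$.
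\end{proof}

\begin{lemma}\label{lem:step}
On $\cH$, let $y$ be an anchored node in a good cell, with successor $y^+$. Then
\begin{equation}\label{gain}
f(y^+)>f(x)-\theta w\qquad\text{for all } x\in B(y,(1-2\theta)r).
\end{equation}
Moreover, there is $C_1$ such that $\|\nabla f(y)\|\ge C_1r$ implies
\begin{equation}\label{direction}
\|y^+-y-rN(y)\|\le4\sqrt\theta\,r.
\end{equation}
\end{lemma}

\begin{proof}
If \eqref{gain} failed, an anchored node within distance $(1-\theta)r$ of $y$ would outscore $y^+$. That node is within $m$ hops of $y$ by Lemma~\ref{lem:hops}, which is a contradiction.

Let $g=\|\nabla f(y)\|$. Take $x=y+(1-2\theta)rN(y)$ in \eqref{gain} and expand both sides around $y$. For $C_1$ large, we have $w\le2rg$, and the two Taylor remainders add up to at most $\theta rg$. Hence $N(y)^\top(y^+-y)\ge(1-5\theta)r$. As $\|y^+-y\|\le r$, the square of the left side of \eqref{direction} is at most $10\theta r^2$.
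\end{proof}

\subsubsection{Chains}

Scores increase strictly along a path $(y^k)$. So $y^l$ is not within $m$ hops of $y^k$ when $l\ge k+2$, since it would have been preferred to $y^{k+1}$. By Lemma~\ref{lem:hops}, on $\cH$,
\begin{equation}\label{twice}
\text{an anchored path has at most two nodes in any subset of $\cU_{s/2}$ of diameter $r/2$.}
\end{equation}
A \emph{chain} is a sequence of cells in which consecutive cells are within distance $r$ and no cell appears more than twice. On $\cH$, consecutive nodes of an anchored path that lie in $\cU_s$ give a chain.

\begin{lemma}\label{lem:chain}
There is $\pi=\pi(d,\theta)>0$ with the following property. Suppose that each cell is \emph{flagged} on an event of probability at most $\pi$, determined by the points in $B(z,6r)$. Then the probability that some chain of length $\ell$ starting at a given cell has more than $\theta\ell$ flagged terms is at most $e^{-\ell}$.
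\end{lemma}

\begin{proof}
There are at most $C_d^\ell$ chains, each with $2^\ell$ sets of terms. Any set of more than $\theta\ell$ terms contains at least $c_d\theta\ell$ cells whose balls $B(z,6r)$ are disjoint. The probability is thus at most $(2C_d\pi^{c_d\theta})^\ell$.
\end{proof}

\subsubsection{Traps}

When $\beta w$ is bounded, Lemma~\ref{lem:good} no longer controls the direction of a step. In that case, a trap for the path can be created at bounded cost.

\begin{lemma}\label{lem:trap}
Fix $K,\pi>0$. For each cell with $\beta w\le K$, there is an event of probability at least $1-\pi$, determined by the points in $B(z,6r)$, on which we call the cell \emph{tame}. On that event there is a random modification $\omega'$ of $\omega$, confined to $B(z,r)$, with the following properties.
\begin{enumerate}
\item[(a)] For all measurable $E$, $\P(\text{the cell is tame},\ \omega'\in E)\le C\,\P(\omega\in E)$, where $C$ may depend on $K$ and $\pi$.
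\item[(b)] Suppose that $\omega\in\cH$, that the cell is tame, and that $y$ is a sound node whose path visits the cell. Then, with conditional probability at least $1/2$, $y$ is a node of $\omega'$, its new path is an initial part of the old one followed by nodes of $B(z,2r)$, and it ends in $B(z,2r)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In both cases below, tameness implies that no score in $B(z,5r)$ exceeds a certain number $t$, and the modification affects only scores in $B(z,2r)$. Suppose that a path in $\omega'$ reaches a node of $B(z,2r)$ that is within $m$ hops of a score above $t$. All later scores exceed $t$, and steps have length at most $r$, so the path never leaves $B(z,2r)$. We then say that it is \emph{caught}.

\emph{Constant $m$.} Let $Q$ be a box containing $z$, let $\nu=\E\omega(Q)\asymp\lambda$, and let $\mu=v_d\lambda f(z)$. Call the cell tame if
\[
\omega(Q)\le\nu+A\sqrt\lambda\qquad\text{and}\qquad|\omega(B(x,\eps))-\mu|\le A\sqrt\lambda\ \text{ for all } x\in B(z,5r).
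\]
The means of the latter counts are within $C\lambda w=O(\sqrt\lambda)$ of $\mu$. By \eqref{vc}, the cell is tame with probability at least $1-\pi$ for $A$ large. Set $t=\mu+A\sqrt\lambda+1$.

Form $\omega'$ by adding $k=\lceil2A\sqrt\lambda\rceil+2$ marked points, drawn independently from $f$ conditioned on $Q$. The new nodes are mutual neighbors, so their scores exceed $t$. The result has $j\le\nu+A\sqrt\lambda+k$ points in $Q$. At such a configuration, its density with respect to the Poisson law is at most
\[
\frac{\P({\rm Poi}(\nu)=j-k)}{\P({\rm Poi}(\nu)=j)}\le(j/\nu)^k\le\big(1+C/\sqrt\lambda\big)^k\le C.
\]
This proves (a).

For (b), note that we are in the dense regime, so $\omega'\in\cH$. Take the first node of the old path that, in $\omega'$, either is within $m$ hops of a new node or has a different successor. It exists because any node of the cell is within $m$ hops of the new nodes. In the first case, the path is caught. Otherwise, the set of nodes within $m$ hops is unchanged, so the new successor is a node whose score has changed. That node is adjacent to a new node, and the path is caught there.

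\emph{Diverging $m$.} Let $h$ and $(1+\Delta)h$ be the minimum and maximum of $f$ on $B(z,6r)$, so that $\beta\Delta\le CK$. Choose $t$ with $p_{(1+\Delta)h}(t)=\gamma m^{-d}$, for a small constant $\gamma>0$. By \eqref{up}, $p_h(t)\ge cm^{-d}$. The cell contains $J\asymp m^d$ test boxes. Call it tame if at least $J/2$ of them are sound and no score in $B(z,5r)$ exceeds $t$. This fails with probability at most $1/m+C\gamma\le\pi$.

For a test box $Q$ in the cell, let $F_Q$ be the event that every box of its window is occupied and that $Q$ contains a score above $t$. By Harris's inequality, $\P(F_Q)\ge cm^{-d}$. Form $\omega'$ by choosing a sound test box $Q$ of the cell uniformly, and replacing the points in its window by an independent sample of the process there, conditioned on $F_Q$. The occupied boxes stay the same. Hence soundness and $\cH$ are unaffected.

Let $G_Q$ be the event that no other test box of the cell contains a score above $t$. If $Q$ is chosen, then $\omega'\in F_Q\cap G_Q$, since windows are disjoint. The events $F_Q\cap G_Q$ are disjoint, so
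\[
\P(\text{the cell is tame},\ \omega'\in E)\le\sum_Q\frac2J\cdot\frac{\P(E\cap F_Q\cap G_Q)}{\P(F_Q)}\le C\,\P(E).
\]
This proves (a).

For (b), discard the test box whose window contains $y$, if there is one. Discard also each $Q$ whose center is at a distance in $[(1-5\delta)r,\,r+4\eps]$ from some node of the old path. By \eqref{twice}, the path has at most $C_d$ nodes in $B(z,2r)$. Comparing volumes, we discard at most $(C_d'\delta+o(1))J\le J/4$ boxes, for $\delta$ small. So with probability at least $1/2$ the chosen box $Q$ is not discarded.

In that case, let $y^k$ be the first node of the old path within distance $r+4\eps$ of $z_Q$. The earlier steps do not depend on the window of $Q$, so the new path also reaches $y^k$. Moreover, $\|y^k-z_Q\|<(1-5\delta)r$. In $\omega'$, both $y^k$ and the nodes of $Q$ are anchored, since $y$ and $Q$ are sound. By Lemma~\ref{lem:hops}, they are within $m$ hops, and the path is caught.
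\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The main step is a dichotomy. Either the gradient keeps the paths inside their basins, or the paths barely move.

\begin{proposition}\label{prp:main}
The following statements hold for the iid sample, and (a) also holds for the Poisson process.
\begin{enumerate}
\item[(a)] In the dense or sparse regime, suppose that $\beta r\to\infty$. Let $V$ be as in Lemma~\ref{lem:V} and let $a>0$. With probability tending to one, every anchored path that starts in $\{V\le a\}$ stays in $\{V\le2a\}$.
\item[(b)] Suppose that the regime is short-range, or that it is dense or sparse with $\beta r$ bounded. For every $\eta>0$, all but $o_P(n)$ of the paths stay within distance $\eta$ of their starting node.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Choose $s$ with $\{V\le3a\}\subset\cU_s$. The set $\{V\le3a\}$ eventually contains the $r$-neighborhood of $\{V\le2a\}$. On the compact band $\{a\le V\le2a\}$, we have $\|\nabla f\|\ge c_1$ and $\nabla V^\top N\le-c_1$ for some $c_1>0$. Any step from $\{V\le2a\}$ raises $V$ by at most $C_2r$. Here $c_1$ and $C_2$ do not depend on $\theta$. For $\theta$ small, \eqref{direction} shows that, on $\cH$, a step from an anchored node of the band in a good cell lowers $V$ by at least $c_1r/2$.

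Flag the cells that meet the band and are not good. By Lemma~\ref{lem:good}, their probability of being flagged tends to zero uniformly. Let $\ell_0=a/(2C_2r)$. By Lemma~\ref{lem:chain}, every chain of length $\ell\ge\ell_0$ has at most $\theta\ell$ flagged terms, except with probability $Cr^{-d}e^{-\ell_0}\to0$. Assume that this holds, along with $\cH$.

Suppose that an anchored path from $\{V\le a\}$ first leaves $\{V\le2a\}$ at time $k$. Let $j<k$ be the last time with $V(y^j)\le a$. The $\ell=k-j-1$ nodes in between lie in the band, and $\ell\ge\ell_0$. Therefore
\begin{equation}\label{drift}
V(y^k)-V(y^j)\le C_2r(1+\theta\ell)-\tfrac12c_1r(1-\theta)\ell.
\end{equation}
For $\theta$ small the right side is negative, which is a contradiction. Lemma~\ref{lem:poisson} transfers the conclusion to the iid sample.

(b) Consider first the dense and sparse regimes. Take $\theta=1/4$, and $\pi$ as in Lemma~\ref{lem:chain}. As $s$ is arbitrary, it suffices to treat the nodes of $\cU_{2s}$, and by Lemma~\ref{lem:sound} only the sound ones. We may reduce $\eta$ so that the $\eta$-neighborhood of $\cU_{2s}$ lies in $\cU_s$. All cells have $\beta w\le K$ for some fixed $K$, so Lemma~\ref{lem:trap} applies to each of them.

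For a cell $D$, let $Y_D$ be the number of sound nodes whose path visits $D$, if $D$ is tame and $\cH$ holds; otherwise let $Y_D=0$. Let $Z_D$ be the number of nodes whose path ends within distance $2r$ of the center of $D$. Parts (b) and (a) of Lemma~\ref{lem:trap} give, in turn,
\begin{equation}\label{YZ}
\E Y_D\le2\,\E\big[Z_D(\omega');\ D\text{ is tame}\big]\le C\,\E Z_D.
\end{equation}
Each path is counted in boundedly many $Z_D$. Hence $\sum_D\E Y_D\le Cn$.

Let $\ell=\lfloor\eta/r\rfloor$. By Lemma~\ref{lem:chain}, with probability at least $1-Cr^{-d}e^{-\ell}$, every chain of length $\ell$ contains at least $\ell/4$ distinct tame cells. On $\cH$, the path of a sound node $y\in\cU_{2s}$ that leaves $B(y,\eta)$ begins with such a chain. The number of these nodes is then at most $(4/\ell)\sum_DY_D=O_P(nr)$. We conclude with Lemma~\ref{lem:poisson}.

In the short-range regime, we argue directly with the iid sample. By binomial tail bounds, with probability tending to one, all degrees are at most $\log^2n$, and each node has at most $k_0=m^d\log^2n$ nodes within distance $r$. Condition on such positions and let $k=\lceil9k_0\rceil$. The expected number of sequences of $k+1$ nodes with increasing marks and consecutive distances at most $r$ is at most $nk_0^k/k!\le n(e/9)^k\to0$. Each step of a path either raises the degree, or keeps the degree and raises the mark. So, with probability tending to one, every path has $O(m^d\log^4n)$ steps. It then travels a distance $O(m^{d+1}\eps\log^4n)$. This tends to zero because $m^{d+1}\le n^{1/(2d)}$ and $\eps^d=O(\log(n)/n)$.
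\end{proof}

\subsubsection{Proof of (i)}

Given $p>0$, choose finitely many basins $\bB_k$, and sets $\{V_k\le a_k\}\subset\bB_k$ as in Lemma~\ref{lem:V}, of total mass at least $1-p$. By Proposition~\ref{prp:main} and Lemma~\ref{lem:sound}, all but $o_P(n)$ of the nodes in these sets have paths that end in their own basin. Two such nodes from different basins have different terminal nodes. So the fraction of pairs with $\widehat\bI>\bI$ is at most $2p+o_P(1)$, and $p$ is arbitrary.

\subsubsection{Proof of (ii)}

Condition \eqref{C2} implies $\beta r\to\infty$. It also excludes the short-range regime, where $\beta=O(\log n)$ and $r\le n^{-c}$. Fix a mode $x^*$, its function $V$, a number $a>0$, and $s$ with $\{V\le3a\}\subset\cU_s$. On $\{V\le3a\}$ we have $\|\nabla f(x)\|\ge c_2\|x-x^*\|$, since $x^*$ is nondegenerate and is the only critical point there. By Lemma~\ref{lem:good}, the probability that some cell meeting $\{V\le2a\}$ is not good is at most
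\[
C\sum_z\exp\big(-c\beta r^2(1+\|z-x^*\|/r)\big)\le C\sum_{k\ge1}k^{d-1}e^{-c\beta r^2k}\to0.
\]
Assume that all these cells are good and that $\cH$ holds.

Let $y\in\{V\le2a\}$ be an anchored node with $\|y-x^*\|\ge r/4$. Then $g=\|\nabla f(y)\|\ge c_2r/4$. Consequently, there are $C_3$ and $\gamma\in(0,1/2]$, independent of $\theta$, such that
\[
w\le C_3rg\qquad\text{and}\qquad f(y+\gamma rN(y))-f(y)\ge\gamma rg/2.
\]
If $\theta\le\gamma/(2C_3)$, then \eqref{gain} shows that $y$ is not terminal. Thus all anchored terminal nodes in $\{V\le2a\}$ lie in $B(x^*,r/4)$. There is at most one, since two of them would be within $m$ hops of each other.

By Proposition~\ref{prp:main}(a), with probability tending to one, all anchored nodes of $\{V\le a\}$ end at this single node. Merging leaves its cluster unchanged, because any other terminal node within $\tau$ hops of it would be anchored and within distance $\tau\eps+r/4\to0$ of $x^*$. By Lemmas~\ref{lem:sound} and~\ref{lem:poisson}, the same holds for the iid sample, and only $o_P(n)$ nodes of $\{V\le a\}$ are not anchored. Applying this to finitely many sets of total mass at least $1-p$, as in (i), we bound the fraction of pairs with $\widehat\bI\ne\bI$ by $2p+o_P(1)$.

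\subsubsection{Proof of (iii)}

The algorithm never groups nodes from different connected components. The necessity of \eqref{C1} therefore follows from the next lemma, which holds for any admissible $f$.

\begin{lemma}\label{lem:split}
Suppose that $\eps\to0$ and that \eqref{C1} fails. Along a subsequence, with probability at least $c>0$, the points $y_1,y_2$ of the iid sample lie in the same basin and in different connected components.
\end{lemma}

\begin{proof}
If $d\ge2$, take a subsequence with $\lambda$ bounded, and any basin $\bB$. The probability that $y_1,y_2\in\bB$ and that $y_1$ is isolated is at least $\big((\int_{\bB}f)^2-o(1)\big)(1-C\eps^d)^{n-2}\ge c$.

If $d=1$, take a subsequence with $\lambda\le A\log n$. Choose a compact interval, inside a basin, on which $0<f\le1/(2A)$. Its middle third contains at least $cn/\log n$ disjoint closed intervals of length $\eps$. For the Poisson process, these are empty independently, each with probability at least $n^{-1/2}$. So one of them is empty with probability tending to one, also for the iid sample by Lemma~\ref{lem:poisson}. It remains to place $y_1$ and $y_2$ in the two outer thirds.
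\end{proof}

Now suppose that \eqref{C1} holds and that $\beta r^2\le b$ along a subsequence. In the setting of Proposition~\ref{prp:main}(b), take two disjoint closed balls in one basin. Apart from $o_P(n)$ exceptions, nodes from different balls have different terminal nodes, so the method is not consistent. We may therefore assume that the regime is dense or sparse, and that $\beta r\to\infty$. We will show that two streams of paths approach the mode from opposite sides, and then trap one of them.

\emph{Two cones.} Place the mode of the statement at the origin. Let $M=-\nabla^2f(0)$. Its smallest eigenvalue $a_1>0$ is simple, with unit eigenvector $e$. The functions $V_\pm(x)=\|x\|\mp2e^\top x$ are $3$-Lipschitz, and
\[
-\nabla V_\pm(x)^\top Mx=-a_1V_\pm(x)-\frac{x^\top(M-a_1I)x}{\|x\|}.
\]
When $x\ne0$ and $V_\pm(x)\ge0$, the right side is negative: its last term vanishes only on multiples of $e$, where $V_\pm\ne0$. By homogeneity, and since $\nabla f(x)=-Mx+o(\|x\|)$, there are $\eta,c_1>0$ such that, for $0<\|x\|\le2\eta$,
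\[
\|\nabla f(x)\|\ge c_1\|x\|,\qquad\text{and}\qquad\nabla V_\pm(x)^\top N(x)\le-c_1\ \text{ if } V_\pm(x)\ge0.
\]
Take $s$ with $B(0,2\eta)\subset\cU_s$. With $V$ as in Lemma~\ref{lem:V}, take $a$ such that $\{V\le2a\}\subset B(0,\eta)$. Fix closed balls $B_\pm\subset\{V\le a\}\cap\{V_\pm<0\}$.

Choose $\theta$ small, then $\delta$, then $\pi$ as in Lemma~\ref{lem:chain}, and finally a large constant $K$. Let $\rho=K/(\beta r)$, so that $\rho\to0$ and $\rho/r\ge K/b$. We use two kinds of flags.
\begin{itemize}
\item Cells meeting $\{\rho\le\|x\|\le\eta\}$ have $\beta w\ge cK$. We flag those that are not good. For $K$ large, each is flagged with probability at most $\pi$.
\item Cells meeting $\mathcal A=\{13\rho\le\|x\|\le26\rho\}$ have $\beta w$ bounded, so Lemma~\ref{lem:trap} applies. We flag those that are not tame.
\end{itemize}
Let $G$ be the event that all of the following hold: $\cH$; the conclusion of Proposition~\ref{prp:main}(a); each of $B_\pm$ contains at least $cn$ sound nodes; and every chain of length $\ell\ge\rho/(2r)$ whose first cell meets $B(0,25\ell r)$ has at most $\theta\ell$ flagged terms of each kind. By Lemma~\ref{lem:chain}, for $K$ large,
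\[
\P(G)\ge1-o(1)-C\sum_{\ell\ge K/(2b)}\ell^de^{-\ell}\ge1/2.
\]

\emph{The streams stay apart.} We claim that, on $G$, an anchored path from $B_\pm$ satisfies
\begin{equation}\label{cone}
V_\pm(y^k)\le\max\{\|y^k\|/2,\ 6\rho\}\qquad\text{for all } k.
\end{equation}
Suppose that this fails at time $k$. Let $j<k$ be the last time with $V_\pm(y^j)\le3\rho$, and let $\ell=k-j-1$. Then
\[
3r(\ell+1)\ge V_\pm(y^k)/2\ge\max\{\|y^k\|/4,\ 3\rho\},
\]
so that $\ell\ge\rho/(2r)$ and $\|y^{j+1}\|\le25\ell r$. The $\ell$ nodes between times $j$ and $k$ have $V_\pm>3\rho$, and hence norms in $[\rho,\eta]$. By \eqref{direction}, a step from such a node in a good cell changes $V_\pm$ by at most
\[
r\big(-c_1+12\sqrt\theta\big)+r^2/\rho\le-c_1r/2,
\]
for $\theta$ small and $K$ large. So \eqref{drift} holds for $V_\pm$ with $C_2=3$. Its right side is negative, again for $\theta$ small and $K$ large, and this contradiction proves \eqref{cone}. In particular, $\pm e^\top y^k\ge\|y^k\|/4$ whenever $\|y^k\|\ge12\rho$.

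On $G$, take sound nodes $y\in B_+$ and $y'\in B_-$. By the above, any node of norm at least $13\rho$ on the path of $y$ is at distance at least $\rho\ge5r$ from the whole path of $y'$. If the path of $y$ ends at such a node, the two paths have different ends. Otherwise, it crosses $\mathcal A$ with at least $12\rho/r$ consecutive nodes. By the definition of $G$, one of these nodes lies in a tame cell. The center of that cell is more than $4r$ away from the path of $y'$.

\emph{Trapping one stream.} Let $Z$ count the pairs of nodes $(y,y')\in B_+\times B_-$ whose paths stay in $B(0,\eta)$ and have different ends. All these pairs are misclustered. For a cell $D$ that meets $\mathcal A$, with center $z$, let $Z_D$ count those pairs for which the path of $y$ ends in $B(z,2r)$. Then $\sum_DZ_D\le CZ$.

If $D$ is tame and $G$ holds, let $Y_D$ count the pairs of sound nodes $(y,y')\in B_+\times B_-$ such that the path of $y$ visits $D$ and the path of $y'$ avoids $B(z,4r)$. Otherwise let $Y_D=0$. The modification of Lemma~\ref{lem:trap} at $D$ leaves the path of such a $y'$ unchanged. So $\E Y_D\le C\,\E Z_D$, as in \eqref{YZ}.

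We have shown that $Z+\sum_DY_D\ge cn^2$ on $G$. Taking expectations gives $\E Z\ge cn^2$. Since $\E Z^2\le Cn^4$, the Paley--Zygmund inequality gives $\P(Z\ge cn^2)\ge c$. By Lemma~\ref{lem:poisson}, this probability does not tend to zero for the iid sample either. The method is therefore not consistent. \qed

\subsection{Proof of Theorem~\ref{thm:optimal}}

In this section the sample is iid.

\subsubsection{Proof of (i)}

Let $r_0=(\log\log n)^{-1/d}$ and $\gamma\in(0,1)$. Any deterministic sequence $m$ with $\gamma r_0\le m\eps\to0$ satisfies \eqref{C2}. Indeed, $\lambda m^d=nr^d\ge n^{2/3}$, so either $\lambda\ge n^{1/3}$ or $m^d\ge n^{1/3}$. In both cases, $\beta\ge\sqrt{\lambda L}\ge c\sqrt{\log n}$. Theorem~\ref{thm:main}(ii) thus applies to every such sequence.

Let $m^+$ be the smallest element of $\{1,2,4,\dots\}$ with $m^+\eps\ge Ar_0$, for a large constant $A$. Then $m^+\eps\le\max\{\eps,2Ar_0\}\to0$. Take $s$ with $\int_{\cU_s}f>1/2$, and apply Lemmas~\ref{lem:poisson}, \ref{lem:sound} and~\ref{lem:hops} with $m=m^+$. With probability tending to one, there are at least $n/2$ anchored nodes in $\cU_s$, and any two of them in the same cell are within $m^+$ hops. There are at most $C(Ar_0)^{-d}$ cells. By the Cauchy--Schwarz inequality, at least $n^2(Ar_0)^d/(4C)\ge n^2r_0^d$ ordered pairs are within $m^+$ hops. So $m^+$ meets the requirement that defines $\hat m$, and $\hat m\le m^+$.

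In the other direction, the expected number of ordered pairs within distance $\gamma r_0$ is at most $n+C\gamma^dn^2r_0^d$. Markov's inequality gives $\P(\hat m\eps<\gamma r_0)\le C\gamma^d+o(1)$.

The interval $[\gamma r_0/\eps,\,m^+]$ contains boundedly many elements of $\{1,2,4,\dots\}$. By the first paragraph and the union bound, the largest error fraction over these values of $m$ tends to zero in probability. Letting $\gamma\to0$ completes the proof.

\subsubsection{Proof of (ii)}

It suffices to show that, along a subsequence, any method errs on any given pair $i\ne j$ with probability at least $c$.

Let $g(x)\propto(1-\|x\|^2)_+^3$, let $e$ be a unit vector, and let $f(x)=\frac12g(x)+\frac12g(x-3e)$. Both densities are admissible. Write $y_k=x_k+3\xi_ke$, where the $x_k$ are iid from $g$ and the $\xi_k$ are independent fair bits. Then $\bI(i,j)=1$ exactly when $\xi_i=\xi_j$. For $\eps<1$, nodes $k$ and $l$ are joined exactly when $\|x_k-x_l\|\le\eps$ and $\xi_k=\xi_l$.

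By Lemma~\ref{lem:split} applied to $g$, with probability at least $c$, the nodes $i$ and $j$ lie in different components of the $\eps$-graph on $x_1,\dots,x_n$. Condition on such points, and flip all the bits in the component of $i$. This preserves the law of the bits and the observed graph, but it reverses $\bI(i,j)$. So the conditional probability of error is $1/2$.

Finally, let $d\ge2$, let $f$ be any admissible density with two basins $\bB_1\ne\bB_2$, and take a subsequence with $\lambda$ bounded. Let $y_i'$ be an independent copy of $y_i$. As in Lemma~\ref{lem:split}, with probability at least $c$ we have $y_i,y_j\in\bB_1$ and $y_i'\in\bB_2$, while no $y_k$ with $k\ne i$ is within $\eps$ of $y_i$ or $y_i'$. On this event, replacing $y_i$ by $y_i'$ preserves the graph and reverses $\bI(i,j)$. The two samples have the same law, so the probability of error is at least $c/2$. \qed

\begin{thebibliography}{99}
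\small
\bibitem{antal} P. Antal and A. Pisztora. On the chemical distance for supercritical Bernoulli percolation. \emph{Ann. Probab.} 24 (1996), 1036--1048.
\bibitem{ACQ} E. Arias-Castro, E. Coda and W. Qiao. Graph Max Shift: a hill-climbing method for graph clustering. arXiv:2411.18794.
\bibitem{AQ} E. Arias-Castro and W. Qiao. Clustering by hill-climbing: consistency results. arXiv:2202.09023.
\bibitem{burton} R. Burton and M. Keane. Density and uniqueness in percolation. \emph{Comm. Math. Phys.} 121 (1989), 501--505.
\bibitem{chazal} F. Chazal, L. Guibas, S. Oudot and P. Skraba. Persistence-based clustering in Riemannian manifolds. \emph{J. ACM} 60 (2013).
\bibitem{diaz} J. D\'iaz, D. Mitsche, G. Perarnau and X. P\'erez-Gim\'enez. On the relation between graph distance and Euclidean distance in random geometric graphs. arXiv:1404.4757.
\bibitem{dubin} K. Dubin, C. Gorski and M. Michelen. The geometry of the giant component of random geometric graphs. arXiv:2606.01627.
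\bibitem{fukunaga} K. Fukunaga and L. Hostetler. The estimation of the gradient of a density function, with applications in pattern recognition. \emph{IEEE Trans. Inform. Theory} 21 (1975), 32--40.
\bibitem{grimmett} G. Grimmett. \emph{Percolation}, 2nd ed. Springer, 1999.
\bibitem{kesten} H. Kesten. Aspects of first passage percolation. \emph{Lecture Notes in Math.} 1180 (1986), 125--264.
\bibitem{khalil} H. Khalil. \emph{Nonlinear Systems}, 3rd ed. Prentice Hall, 2002.
\bibitem{koontz} W. Koontz, P. Narendra and K. Fukunaga. A graph-theoretic approach to nonparametric cluster analysis. \emph{IEEE Trans. Comput.} 25 (1976), 936--944.
\bibitem{kurzweil} J. Kurzweil. On the inversion of Lyapunov's second theorem on stability of motion. \emph{Amer. Math. Soc. Transl. Ser. 2} 24 (1963), 19--77.
\bibitem{last} G. Last and M. Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2018.
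\bibitem{muller} T. M\"uller. Two-point concentration in random geometric graphs. \emph{Combinatorica} 28 (2008), 529--545.
\bibitem{otsuka} J. Otsuka. Limit distributions of the threshold radius for the maximum degree and the associated point configurations in random geometric graphs. arXiv:2604.24624.
\bibitem{otsuka2} J. Otsuka. Maximum degree for random geometric graphs in the connectivity regime and beyond. arXiv:2610.15624.
\bibitem{penrose} M. Penrose. \emph{Random Geometric Graphs}. Oxford University Press, 2003.
\bibitem{strazzeri} F. Strazzeri and R. S\'anchez-Garc\'ia. Possibility results for graph clustering: a novel consistency axiom. \emph{Pattern Recognition} 128 (2022).
\bibitem{timar} \'A. Tim\'ar. Boundary-connectivity via graph theory. \emph{Proc. Amer. Math. Soc.} 141 (2013), 475--480.
\bibitem{vdv} A. van der Vaart and J. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
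\bibitem{zhang} Y. Zhang and Y.-C. Chen. Gradient-guided density peak clustering. arXiv:2610.01050.
\end{thebibliography}

\end{document}
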